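# Ghost Edges: The Sample Complexity of Bounded-Width Expxorcist Models with Hölder Sufficient Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

The Expxorcist of Suggala, Kolar and Ravikumar is a graphical model in which every node has an unknown sufficient statistic. We determine what these unknown functions cost in graph recovery. We consider pairwise models on $[0,1]^p$ with uniform base measure, $\beta$-Hölder statistics, bounded $\ell_1$ width, and local fields whose second moments are bounded below. For small $\varepsilon$, recovering a graph whose edge weights have magnitude at least $\varepsilon$ takes

$$\frac{\log p}{\varepsilon^{2}}+\frac{\sqrt{\log p}}{\varepsilon^{1+1/(4\beta)}}$$

samples, up to constants depending on $\beta$ and the bounds defining the class. Thus the complexity matches that of known statistics exactly when $\beta\ge 1/4$. The lower bound uses graphs of degree three in which a rough statistic imitates an edge. The upper bound is attained in randomized polynomial time, with no restriction on degrees.

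## 1 Introduction

Let $X=(X_1,\dots,X_p)$ take values in $[0,1]^p$, with density

$$f(x)\propto\exp\Big\{\sum_s\theta_sB_s(x_s)+\sum_{s<t}\theta_{st}B_s(x_s)B_t(x_t)\Big\}.\tag{1}$$

Its conditional independence graph has edge set $E=\{\{s,t\}:\theta_{st}\neq0\}$. When the *sufficient statistics* $B_s$ are given, this is an exponential family graphical model [20]. When they must be learned, it is the pairwise *Expxorcist* of [17], with uniform base measure. We ask how many samples are needed to find edges of weight $\varepsilon$.

In parametric models, lower bounds of order $\varepsilon^{-2}\log p$ are classical [14]. Parametric rates survive some infinite-dimensional nuisances, including monotone transformations of Gaussian variables [10] and unknown base measures with known statistics [21]. Work on unknown interaction functions instead uses series expansions. Sufficient conditions for graph recovery of this kind are given in [7] and, recently, [5].

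The estimator of [17] also uses a series expansion. For statistics in a Sobolev space of order two and degree $d$, their Corollary 4 bounds the error by $(d^{13/4}\log p/n)^{2/5}$. The bound concerns stationary points near the truth, under restricted strong convexity and a truncation condition. Thresholding then finds edges of weight $\varepsilon$ from order $d^{13/4}\varepsilon^{-5/2}\log p$ samples. At smoothness $\beta$ and fixed degree, the same balance of bias and variance gives $\varepsilon^{-2-1/\beta}\log p$. We know of no earlier lower bound on what unknown statistics cost in recovering the graph of (1).

We determine the complexity for $\beta$-Hölder statistics, bounded width and non-degenerate local fields (Definition 1). For $p\ge5$ and small $\varepsilon$, it has order

$$n_\beta(p,\varepsilon):=\varepsilon^{-2}\log p+\varepsilon^{-1-1/(4\beta)}\sqrt{\log p}.\tag{2}$$

In this class the exponent $5/2$ improves to $2$, and it remains $2$ down to smoothness $1/4$. Below that point the parametric rate is impossible. At $\beta=1/8$ and fixed $p$, for example, the complexity is $\varepsilon^{-3}$, while the series calculation gives $\varepsilon^{-10}$.

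## 2 Bounded-Width Models with Unknown Statistics

Write $H_s=\theta_s+\sum_{t\ne s}\theta_{st}B_t(X_t)$ for the *local field* at $s$. The conditional density of $X_s$ is proportional to $\exp\{B_s(x)H_s\}$.

**Definition 1.** *For $\beta\in(0,1]$ and $M\geq1$, the class $\mathcal P(p,\beta,M)$ consists of the densities (1) such that, for every $s$:*

1. *$\int B_s=0$, $\int B_s^2=1$ and $|B_s(x)-B_s(y)|\le M|x-y|^\beta$;*
2. *$|\theta_s|+\sum_{t\neq s}|\theta_{st}|\le M$;*
3. *$\mathbb E H_s^2\ge1/M$.*

The normalization of $B_s$ is that of [17]. We leave its sign free, so weights are defined up to nodewise sign changes. The first two conditions give $|B_s|\le M$ and $|H_s|\le M^2$. Hence every conditional density of one coordinate lies between $e^{-2M^3}$ and $e^{2M^3}$.

## 3 Rough Statistics as Hidden Confounders

Suppose nodes 1 and 2 are not adjacent but share a neighbor, node 3. Add to $B_3$ a random oscillation of amplitude $\sqrt\varepsilon$, too fine for the sample to resolve. Although $X_3$ is observed, the oscillation acts as a latent variable. Averaging over it adds approximately

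$$\tfrac\varepsilon2(1+B_1+B_2)^2$$

to the log density, as in the Hubbard–Stratonovich identity. This expression contains a *ghost edge* $\varepsilon B_1B_2$.

Hiding dependence in a conditioning variable underlies the lower bounds of [13, 16, 12]. Those constructions may choose conditional laws freely, whereas ours must stay inside (1). In particular, the terms $B_1^2$ and $B_2^2$ could reveal the oscillation, because the base measure is fixed.

We therefore attach a private neighbor to each of nodes 1 and 2. In the competing model the edge is real and the two private neighbors oscillate. The averaged log densities then agree, up to a constant and a negligible error, because

$$(1+B_1+B_2)^2+1=(1+B_1)^2+(1+B_2)^2+2B_1B_2.\tag{3}$$

Appendix A turns this into a proof.

## 4 Interaction Screening via Proxy Variables

Our estimator works with the joint law of smooth transforms of the variables $B_s(X_s)$. Smooth features of this law can be estimated far more accurately than the functions $B_s$.

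**Proxies:** A coarse fit gives a function $g_s(X_{-s})$ roughly proportional to $H_s$. Let $\mu_s$ be the density of the signed measure $\mathbb E[g_s(X_{-s});X_s\in dx]$. Then $B_s=\Psi_s\circ\mu_s$ for a smooth function $\Psi_s$, however rough $B_s$ is. We call $W_s=\mu_s(X_s)$ the proxy at $s$.

**Corrected moments:** The proxies are unobserved, but histograms estimate cell averages of $\mu_s$ without bias. A third-order correction, applied to one coordinate at a time, estimates the Fourier moments of $W$ to order $\varepsilon$, with polynomial dependence on the frequency.

**Algorithm:** We use these moments to minimize the convex interaction screening loss of [19], extended to continuous variables in [15]. Running interaction screening on approximate moments is an idea of [8]. This step has error $O(\sqrt\varepsilon)$. We then solve one scalar equation per pair of nodes. The equation is orthogonal to the nuisance functions in the sense of [3], so the edge weights have error $O(\varepsilon)$. Appendix B specifies every step.

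## 5 Statistical Properties

**Notation:** Estimators receive $n$ independent samples and may depend on $\beta,M,\varepsilon$. Constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\beta$ and $M$. Running time counts arithmetic operations and evaluations of elementary functions. The proofs are in the Appendix.

**Theorem 2.** *There is an absolute constant $M_0$ with the following property. For each $\beta\in(0,1]$ there are $c,\varepsilon_0>0$ such that, if $p\ge5$, $\varepsilon\le\varepsilon_0$ and $n\le c\,n_\beta(p,\varepsilon)$, then every estimator $\hat E$ satisfies*

$$\mathbb P(\hat E=E)\le\exp(-\sqrt p/36)$$

*for some model in $\mathcal P(p,\beta,M_0)$. The model can be taken to have degree at most three, all $\theta_s\ge1/2$, and all nonzero edge weights at least $\varepsilon$.*

**Theorem 3.** *For each $\beta\in(0,1]$ and $M\ge1$ there are $C,\varepsilon_0>0$ with the following property. Let $p\ge5$, $\varepsilon\le\varepsilon_0$ and $n\ge C\,n_\beta(p,\varepsilon)$. There is a randomized estimator, with expected running time polynomial in $p$ and $1/\varepsilon$, such that for every model in $\mathcal P(p,\beta,M)$, with probability at least $1-p^{-2}$,*

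$$\min_{\sigma\in\{\pm1\}^p}\ \max_{s<t}|\hat\theta_{st}-\sigma_s\sigma_t\theta_{st}|\le\varepsilon/3.$$

**Corollary 4.** *Let $M\ge M_0$, $p\ge5$ and $\varepsilon\le\varepsilon_0(\beta,M)$. Consider the models in $\mathcal P(p,\beta,M)$ whose nonzero edge weights have magnitude at least $\varepsilon$. The minimax sample size for recovering $E$ with probability $0.95$ is of order $n_\beta(p,\varepsilon)$. If the functions $B_s$ are revealed, it is of order $\varepsilon^{-2}\log p$. The ratio is bounded uniformly in $p$ and $\varepsilon$ if and only if $\beta\ge1/4$.*

**Discussion on Definition 1:** The third condition corresponds to the requirement in [17] that $\theta_s$ stay away from zero. If $s$ has at most $d$ neighbors, their joint density is at least $e^{-2M^3d}$. Orthonormality then gives $\mathbb EH_s^2\ge e^{-2M^3d}\theta_s^2$. A Sobolev ball of order two is uniformly Lipschitz. So, for bounded degree and bounded weights, the models of [17, Corollary 4] with uniform base measure and $\theta_s$ bounded below lie in $\mathcal P(p,1,M)$ for some fixed $M$.

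## 6 Connections to Integral Functionals

Inverting (2), the smallest recoverable weight has order

$$\sqrt{\frac{\log p}{n}}+\Big(\frac{\sqrt{\log p}}{n}\Big)^{4\beta/(4\beta+1)}.$$

For fixed $p$, this is the rate for smooth integral functionals of one univariate density [1, 2, 9]. The logarithm enters as it does in adaptive estimation of such functionals [4, 11]. Our univariate correction borrows the Taylor expansion of [2], the Haar treatment of cubic terms of [9], and the hyperbolic truncation of [18].

Those results do not imply either theorem. The presence of an edge is unaffected by rescaling $B_s$, so the difficulty of estimating its norm does not explain Theorem 2. Theorem 3 involves $p$ rough functions that interact nonlinearly at unbounded degree. Its content is that together they cost no more than one univariate functional estimated with failure probability polynomially small in $p$.

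## 7 Conclusion

For the class in Definition 1, we determined the sample complexity of graph recovery up to constants. Unknown statistics do not change its order at smoothness $1/4$ or above, and below $1/4$ they create ghost edges. Our results concern edges and their weights, rather than $L^2$ estimation of the $B_s$. The constants in our upper bound grow rapidly with $M$, and we have not determined their optimal size.

# Supplementary Material

Throughout, $L=\log p\ge1$ and $\varepsilon$ is sufficiently small.

## A Proof of Theorem 2

The hypothesis implies that $n\le2c\sqrt L\,\varepsilon^{-1-1/(4\beta)}$ or $n\le2cL\varepsilon^{-2}$. Parts (a)–(c) treat the first case.

**(a) A five-node model.** Put $k=\lceil1+1/(4\beta)\rceil$ and $m=\lfloor c_1\varepsilon^{-1/(2\beta)}\rfloor$. Let $\xi_{rj}$ be i.i.d. bounded variables whose first $2k-1$ moments are standard Gaussian. Gauss–Hermite quadrature supplies such a law. With $\phi(y)=\cos(\pi y/2)\mathbf 1\{|y|\le1\}$, set

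$$\zeta_r(x)=\sum_{j=0}^m\xi_{rj}\,\phi(mx-j),\qquad r=3,4,5.$$

At most two summands are nonzero at any point, and $\sum_j\phi(mx-j)^2=1$. Hence, for every $x$, the first $2k-1$ moments of $\zeta_r(x)$ are standard Gaussian. Also $|\zeta_r|\lesssim1$, and its $\beta$-Hölder constant is $O(m^\beta)$. Choose $c_1$ so that $\sqrt\varepsilon\,\zeta_r$ has Hölder constant at most one.

Let $b(x)=\sqrt3(2x-1)$ and $b_r=b(x_r)$. Define

$$U_3=1+b_1+b_2,\quad U_4=1+b_1,\quad U_5=1+b_2,\quad \Xi=b_1+b_2+\sum_{r=3}^5b_rU_r,$$

and consider

$$\begin{aligned}P_{0,\xi}&\propto\exp\{\Xi+\sqrt\varepsilon\,\zeta_3(x_3)U_3\},\\ P_{1,\xi}&\propto\exp\{\Xi+\sqrt\varepsilon\,\zeta_4(x_4)U_4+\sqrt\varepsilon\,\zeta_5(x_5)U_5+\varepsilon b_1b_2\}.\end{aligned}$$

Both models have edges $13,23,14,25$. Only the second has the edge $12$, of weight $\varepsilon$.

To put them in the form (1), write each perturbed statistic as $b+\sqrt\varepsilon\zeta_r=\alpha+\gamma B_r$ with $B_r$ normalized. Then $\alpha=O(\sqrt\varepsilon)$ and $\gamma=1+O(\sqrt\varepsilon)$. All the $\theta_s$ and the four common edge weights are therefore $1+O(\sqrt\varepsilon)$. The densities are bounded above and below by absolute constants, so $\mathbb EH_s^2$ exceeds an absolute constant. Definition 1 thus holds with an absolute $M_0$.

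**(b) A common reference law.** Let $\bar P\propto\exp\{\Xi+\varepsilon U_3^2/2\}$. By (3),

$$\frac{dP_{i,\xi}}{d\bar P}=\frac{R_i}{\int R_i\,d\bar P}=:1+q_{i,\xi},$$

where $R_i$ is the product of $\exp\{\sqrt\varepsilon\zeta_rU_r-\varepsilon U_r^2/2\}$ over $r=3$ if $i=0$, and over $r=4,5$ if $i=1$. We have $|q_{i,\xi}|\lesssim\sqrt\varepsilon$. Moment matching gives $\mathbb E_\xi R_i(x)=1+O(\varepsilon^k)$ uniformly in $x$.

Changing one $\xi_{rj}$ changes $R_i$ by $O(\sqrt\varepsilon)$ on a set of $\bar P$-measure $O(1/m)$. So it changes $\int R_i\,d\bar P$ by $O(\sqrt\varepsilon/m)$, and it changes $q_{i,\xi}$ by $O(\sqrt\varepsilon/m)$ in $L^1(\bar P)$. The Efron–Stein inequality gives $\operatorname{Var}(\int R_i\,d\bar P)\lesssim\varepsilon/m$. It follows that

$$\sup_x|\mathbb E_\xi q_{i,\xi}(x)|\lesssim\kappa:=\sqrt{\varepsilon/m}+\varepsilon^k.$$

**(c) Overlap of the mixtures.** Let $\mathcal L_i$ be the density of $\mathbb E_\xi P_{i,\xi}^{\otimes n}$ with respect to $\bar P^{\otimes n}$, and let $\bar{\mathbb E}$ denote expectation under $\bar P^{\otimes n}$. For independent $\xi,\xi'$, Jensen's inequality gives

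$$\bar{\mathbb E}\mathcal L_0\mathcal L_1=\mathbb E\Big(1+\int q_{0,\xi}\,q_{1,\xi'}\,d\bar P\Big)^n\ge e^{-Cn\kappa^2}.$$

For independent copies $q,q',q''$ of $q_{i,\xi}$, put

$$\Gamma=\int(qq'+qq''+q'q''+qq'q'')\,d\bar P.$$

Its mean is $O(\kappa^2)$. It depends on $O(m)$ independent variables, each of which changes it by $O(\varepsilon/m)$. The bounded differences bound on its moment generating function gives

$$\bar{\mathbb E}\mathcal L_i^3=\mathbb E(1+\Gamma)^n\le\mathbb Ee^{n\Gamma}\le\exp\{Cn\kappa^2+Cn^2\varepsilon^2/m\}.$$

Write $\mathcal L_0\mathcal L_1$ as the minimum times the maximum. By Cauchy–Schwarz,

$$\varrho:=\bar{\mathbb E}\min(\mathcal L_0,\mathcal L_1)\ge\frac{(\bar{\mathbb E}\mathcal L_0\mathcal L_1)^2}{\bar{\mathbb E}\mathcal L_0^3+\bar{\mathbb E}\mathcal L_1^3}\ge\frac12\exp\{-Cn\kappa^2-Cn^2\varepsilon^2/m\}.\tag{4}$$

Here $n^2\varepsilon^2/m\lesssim c^2L$ and $n\kappa^2\lesssim n\varepsilon/m+n\varepsilon^{2k}\lesssim c\sqrt L$. For small $c$ we obtain $\varrho\ge1/(2\sqrt p)$.

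**(d) The parametric case.** If $n\le2cL\varepsilon^{-2}$, use $P_0=\bar P\propto e^\Xi$ and $P_1\propto e^{\Xi+\varepsilon b_1b_2}$. Now each $q_i$ is deterministic and $O(\varepsilon)$. The first inequality in (4) gives $\varrho\ge\frac12e^{-Cn\varepsilon^2}\ge1/(2\sqrt p)$.

**(e) Many copies.** Take $\lfloor p/5\rfloor\ge p/9$ independent blocks. Give each its own $\xi$ and its own uniform index $i\in\{0,1\}$. Make the remaining nodes isolated, with $\theta_s=1$ and $B_s=b$.

Recovering $E$ requires finding every index. The Bayes success probability in one block is $1-\varrho/2$, and the posterior factorizes over blocks. The average success probability is therefore at most $(1-\varrho/2)^{p/9}\le e^{-\sqrt p/36}$. Some model in the support of the prior has success probability no larger than this. $\square$

## B Proof of Theorem 3

After rescaling $\varepsilon$, it suffices to obtain error $O(\varepsilon)$ from $11n$ samples, where $n$ is the power of two in $[n_\beta,2n_\beta)$. We use an initial batch of size $n$, and five independent batches, numbered $0,\dots,4$, of Poisson$(n)$ size. Their total exceeds $11n$ with probability at most $e^{-n}\le p^{-4}$, which we add to the failure probability.

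Choose powers of two $K\in[n\varepsilon,2n\varepsilon)$ and $m\in[n^2\varepsilon^2/L,\,2n^2\varepsilon^2/L)$. By (2),

$$K\le n\le m\le n^2,\qquad K^{-4\beta}\le\varepsilon,\qquad L/K\le\varepsilon,\qquad m^{-2\beta}\le\varepsilon.\tag{5}$$

For $A=\{s\}$ or $\{s,t\}$, let $F_A^*$ be the sum of the terms in the exponent of (1) that involve $A$. Let $Z_A=\int e^{F_A^*}dx_A\asymp1$. Conditioning on $X_{-A}$ gives the screening identity

$$\mathbb E[De^{-F_A^*}]=\mathbb E\Big[Z_A^{-1}\int D\,dx_A\Big]\tag{6}$$

for bounded $D$. Put $J(F)=\mathbb Ee^{-F}$. If $|F|\lesssim1$, then (6) and strong convexity of the exponential on bounded intervals give

$$J(F)-J(F_s^*)\ge c\,\mathbb E(F-F_s^*)^2-C\sup_{x_{-s}}\Big|\int F\,dx_s\Big|.\tag{7}$$

### B.1 Construction of the Proxies

**Lemma 1.** *With probability at least $1-p^{-4}$, the initial batch yields, in polynomial time, functions $g_s(x_{-s})$ with $|g_s|\le1$ such that the following holds for all $s$. The function*

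$$\mu_s(x)=\mathbb E[g_s(X_{-s})f(x\mid X_{-s})]$$

*takes values in $[-1,1]$ and has $\beta$-Hölder constant $O(1)$. Moreover $B_s=\Psi_s\circ\mu_s$, where $\Psi_s$ is $2\pi$-periodic and $\|\Psi_s\|_{C^9}\lesssim1$.*

*Proof.* Let $\mathcal N$ be a finite $\eta$-net, in supremum norm, within the compact set of functions satisfying condition 1 of Definition 1. The constant $\eta$ is fixed below. Let $\mathcal H$ consist of the linear combinations of $1$ and the functions $b'(x_t)$, for $b'\in\mathcal N$ and $t\ne s$, whose coefficients have $\ell_1$ norm at most $M$.

Minimize the empirical mean of $e^{-b(X_s)h(X_{-s})}$ over $b\in\mathcal N$ and $h\in\mathcal H$, to tolerance $\eta$. This is a constant number of convex programs. Symmetrization, contraction, the maximal inequality for a finite class, and bounded differences bound the uniform deviation from $J$ by $C_\eta\sqrt{L/n}\le\eta$. This holds for all $s$ with probability at least $1-p^{-4}$.

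Some admissible product $bh$ is uniformly within $O(\eta)$ of $B_sH_s$. By (7), the selected pair therefore satisfies

$$\eta\gtrsim\mathbb E\int(bh-B_sH_s)^2dx_s=\mathbb E[h^2+H_s^2-2\langle b,B_s\rangle hH_s]\ge\min_{\sigma=\pm1}\mathbb E(h-\sigma H_s)^2.$$

Set $g_s=M^{-2}e^{-2M^3}h$ and $\Phi(y)=\mathbb E[g_se^{yH_s}/Z_s]$. Then $\mu_s=\Phi\circ B_s$, and $|\Phi|\le1$ on $[-M,M]$. On $[-M-1,M+1]$, the first nine derivatives of $\Phi$ are $O(1)$. For the minimizing sign and a small enough $\eta$, on the same interval,

$$\sigma\Phi'(y)\ge c\,\mathbb EH_s^2-C\sqrt\eta\ge c'>0.$$

So $\Phi^{-1}$ has bounded $C^9$ norm on a neighborhood of $\Phi([-M,M])$ of fixed radius at most one. Multiply it by a smooth cutoff and extend periodically to obtain $\Psi_s$. $\square$

We condition on this event from now on. Put $W_s=\mu_s(X_s)$, and let $\lambda_s$ be the image of Lebesgue measure under $\mu_s$.

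### B.2 Cubic Integrals on One Cell

For a power of two $N$, an *$N$-cell* is a dyadic interval of length $1/N$. Let $u_N$ be the function obtained by averaging $u$ on each $N$-cell, and put $D_Nu=u_{2N}-u_N$. For $n\le N<m$ set

$$N'=\max\{n,\min\{N,(m/N)^3\}\}.$$

On an $n$-cell $I$, define the trilinear form

$$T_I(u,v,w)=\int_I\Big[u_nv_nw_n+\sum_{n\le N<m}\big(D_Nu\,D_Nv\,w_{N'}+D_Nu\,v_{N'}D_Nw+u_{N'}D_Nv\,D_Nw\big)\Big],$$

where the sum runs over powers of two.

Call a complex function *regular* on $I$ if its supremum and its $\beta$-Hölder constant there are $O(1)$. Given a coordinate $r$ and a mark $Y=Y(X)$ with $|Y|\le1$, the *histogram* of a Poisson batch at resolution $N$ is

$$x\mapsto\frac Nn\sum_lY(X^{(l)})\,\mathbf 1\{X_r^{(l)}\text{ lies in the $N$-cell of }x\}.$$

**Lemma 2.** *Let $u,v,w$ be regular on $I$. Let $\hat u,\hat v,\hat w$ be independent, with means $u_m,v_m,w_m$. Suppose each is either deterministic, or a histogram at resolution $m$ minus a constant in $[-1,1]$. Then*

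$$\Big|\mathbb ET_I(\hat u,\hat v,\hat w)-\int_Iuvw\Big|\lesssim\frac\varepsilon n,\qquad\mathbb E|T_I(\hat u,\hat v,\hat w)|^2\lesssim\frac{\varepsilon^2}{nL}.$$

*Proof.* **(a) Bias.** By independence the mean is $T_I(u,v,w)$. Expand $uvw$ around $(u_m,v_m,w_m)$. The linear terms integrate to zero, so $|\int_I(uvw-u_mv_mw_m)|\lesssim m^{-2\beta}/n$.

Next expand $u_{2N}v_{2N}w_{2N}-u_Nv_Nw_N$. Terms with one or three factors $D_N$ integrate to zero on each $N$-cell. Thus $T_I(u,v,w)$ would equal $\int_Iu_mv_mw_m$ if every $N'$ were replaced by $N$.

When $N'<N$, we have $N'\ge(m/N)^3$. The error at that level is then at most

$$CN^{-2\beta}(N')^{-\beta}/n\le Cm^{-2\beta}(N/m)^\beta/n.$$

Sum over $N$ and use (5).

**(b) Second moment.** For $N\ge n$ we have $\mathbb E|\hat w_N(x)|^2\lesssim N/n$, and likewise for $\hat u$ and $\hat v$. So the first term of $T_I$ has second moment $O(n^{-2})$.

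A term at level $N$ has the form $\sum_A\hat u_A\hat v_A\hat w_{N'}(A)$. Here $A$ ranges over the $N/n$ cells of length $1/N$ in $I$, and $\hat u_A,\hat v_A$ are $L^2$-normalized Haar coefficients. These coefficients have means $O(N^{-1/2})$ and second moments $O(1/n)$. They are independent across $A$, by Poisson sampling.

Condition on $\hat w$. The expected conditional variance is at most $C(N/n)n^{-2}(N'/n)$. The conditional mean has second moment at most $Cn^{-2}(N'/n)$. The term therefore has $L^2$ norm $O(\sqrt{NN'}/n^2)$. Finally, since $m\le n^2$,

$$\sum_N\sqrt{NN'}\le\sum_N\big(\sqrt{Nn}+\min\{N,m^{3/2}/N\}\big)\lesssim\sqrt{mn}+m^{3/4}\lesssim\sqrt{mn}.$$

Minkowski's inequality gives $\mathbb E|T_I|^2\lesssim m/n^3\lesssim\varepsilon^2/(nL)$. $\square$

### B.3 Fourier Moments of the Proxies

**Lemma 3.** *There are statistics $Q_\omega$ and $\Lambda_{s,\ell}$ of modulus at most one, each computable in polynomial time, such that with probability at least $1-2p^{-4}$, for all $\omega\in\mathbb Z^p$, all $s$ and all $\ell\in\mathbb Z$,*

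$$|Q_\omega-\mathbb Ee^{i\omega\cdot W}|\lesssim\varepsilon|\omega|_1^6,\qquad\Big|\Lambda_{s,\ell}-\int e^{i\ell v}\,d\lambda_s(v)\Big|\lesssim\varepsilon\ell^6.$$

*Proof.* **(a) Pilot estimates.** Let $a_r$ be the histogram of batch 0 at resolution $K$, with coordinate $r$ and mark $g_r$, clipped to $[-1,1]$. The quantity $\|a_r-(\mu_r)_K\|_2^2$ is a sum of $K$ independent variables in $[0,4/K]$, with total mean $O(K/n)=O(\varepsilon)$. By Bernstein's inequality and (5), it is $O(\varepsilon)$ for all $r$ with probability at least $1-p^{-4}$.

Condition on such a batch, and put $\Delta_r=\mu_r-a_r$. Then

$$\int\Delta_r^4\lesssim K^{-4\beta}+\|a_r-(\mu_r)_K\|_2^2\lesssim\varepsilon.\tag{8}$$

Also, if $G\in C^2([-1,1]^2)$ vanishes on the diagonal, then

$$\Big|\int G(a_r,\mu_r)\,dx\Big|\lesssim\sqrt\varepsilon\,\|G\|_{C^2}.\tag{9}$$

To see this, expand the second argument around $(\mu_r)_K$. The linear term integrates to zero. The constant term and the remainder contribute at most $C\|G\|_{C^2}(\|a_r-(\mu_r)_K\|_1+K^{-2\beta})$.

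**(b) Reduction to one coordinate.** Let $\omega\neq0$ have support $S$. Put

$$\chi_r=e^{i\omega_rW_r},\qquad\hat\chi_r=e^{i\omega_ra_r(X_r)},\qquad Y=\prod_{r\in S}\hat\chi_r.$$

Telescoping twice, with all indices in $S$, gives

$$e^{i\omega\cdot W}=\sum_rYe^{i\omega_r\Delta_r(X_r)}-(|S|-1)Y+\sum_{u<r}(\chi_u-\hat\chi_u)(\chi_r-\hat\chi_r)\prod_{v<u}\chi_v\prod_{v>u,\,v\ne r}\hat\chi_v.\tag{10}$$

By Lemma 1, the conditional density of $(X_u,X_r)$ given the other coordinates is $h(\mu_u(x_u),\mu_r(x_r))$, with $\|h\|_{C^4}\lesssim1$ uniformly. Apply (9) in $x_r$, using $h$ and its first two derivatives in the first argument. This shows that

$$w\mapsto\int h(w,\mu_r)(\chi_r-\hat\chi_r)\,dx_r$$

has $C^2$ norm $O(\sqrt\varepsilon\,\omega_r^2)$. Applying (9) again in $x_u$, the $(u,r)$ term of (10) has expectation $O(\varepsilon\omega_u^2\omega_r^2)$.

The last sum in (10) thus has expectation $O(\varepsilon|\omega|_1^4)$. It remains to estimate $\mathbb E[Ye^{i\ell\Delta_r(X_r)}]$ for $\ell\in\{0,\omega_r\}$.

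**(c) The univariate correction.** This expectation equals $\int\nu e^{i\ell\Delta_r}$, where

$$\nu(x)=e^{i\omega_ra_r(x)}\,\mathbb E\Big[f(x\mid X_{-r})\prod_{u\ne r}\hat\chi_u\Big].$$

Both $\nu$ and $\Delta_r$ are regular on each $n$-cell, uniformly in $\omega$, because $a_r$ is constant there. Use resolution $m$. For $j=1,2,3$, let $\hat\Delta^j$ be the histogram of batch $j$ with mark $g_r$, minus $a_r$. Let $\hat\nu$ be the histogram of batch 4 with mark $Y$. For each $n$-cell $I$ define

$$\begin{aligned}V_I={}&T_I(\hat\nu,1,1)+i\ell\,T_I(\hat\nu,\hat\Delta^1,1)+\frac{(i\ell)^2}2T_I(\hat\nu,\hat\Delta^1,\hat\Delta^2)\\&+\frac{(i\ell)^3}6\Big(n\int_I\hat\nu\Big)T_I(\hat\Delta^1,\hat\Delta^2,\hat\Delta^3).\end{aligned}$$

Write $\bar\ell=1+|\ell|$. Lemma 2 and Taylor's theorem give

$$\sum_I\Big|\mathbb EV_I-\int_I\nu e^{i\ell\Delta_r}\Big|\lesssim\bar\ell^{\,4}\int\big(\varepsilon+n^{-\beta}|\Delta_r|^3+\Delta_r^4\big)\lesssim\bar\ell^{\,4}\varepsilon.$$

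The last step uses $n^{-\beta}|\Delta_r|^3\le n^{-4\beta}+\Delta_r^4$, together with (5) and (8). Lemma 2 also gives $\sum_I\mathbb E|V_I|^2\lesssim\bar\ell^{\,6}\varepsilon^2/L$.

Our estimate is $\sum_IV_I\mathbf 1\{|V_I|\le\tau\}$, with $\tau=\bar\ell^{\,3}\varepsilon/L$. Truncation adds bias at most $\sum_I\mathbb E|V_I|^2/\tau\lesssim\bar\ell^{\,3}\varepsilon$. The summands are independent, since they use Poisson points in disjoint slabs. Apply Bernstein's inequality to the real and imaginary parts. For each $z\ge1$, the total error is $O(z\bar\ell^{\,4}\varepsilon)$ with probability at least $1-4p^{-z}$.

**(d) All frequencies.** Define $Q_\omega$ by inserting these estimates into the expectation of the first two terms of (10). There are at most $(2p)^k\le p^{2k}$ frequencies with $|\omega|_1=k$. Each uses at most $k+1$ estimates. Taking $z=10k$ gives error $O(k^6\varepsilon)$.

For $\Lambda_{s,\ell}$, apply (c) with $r=s$, the deterministic function $\hat\nu=\nu=e^{i\ell a_s}$, and $z=10|\ell|$. These failure probabilities sum to at most $p^{-4}$. Set the estimates at frequency zero to one, and project all estimates onto the unit disc. $\square$

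For a real function $G(w)=\sum_\omega c_\omega e^{i\omega\cdot w}$, define

$$\|G\|_*=\sum_\omega|c_\omega|(1+|\omega|_1)^6,\qquad Q(G)=\operatorname{Re}\sum_\omega c_\omega Q_\omega.$$

Define $\Lambda_s(\varphi)$ in the same way for univariate $\varphi$. The norm is submultiplicative, so $\|e^G\|_*\le e^{\|G\|_*}$. On the event of Lemma 3,

$$|Q(G)-\mathbb EG(W)|\lesssim\varepsilon\|G\|_*,\qquad\Big|\Lambda_s(\varphi)-\int\varphi\,d\lambda_s\Big|\lesssim\varepsilon\|\varphi\|_*.\tag{11}$$

These bounds hold for all $G$ and $\varphi$ simultaneously, including functions chosen from the data.

### B.4 Estimation of the Edge Weights

We now regard $H_s$ and $F_A^*$ as functions of $w$, so that $F_s^*=\Psi_s(w_s)H_s(w_{-s})$. Integration over $x_s$ becomes integration against $\lambda_s$.

**(a) Nodewise fits.** Let $\mathcal E$ consist of $\cos(jv)/(1+j)^6$ and $\sin(jv)/(1+j)^6$, for $0\le j\le1/\varepsilon$. By Lemma 1, each $\Psi_t$ is uniformly within $O(\varepsilon)$ of a combination of $\mathcal E$ whose coefficients have $\ell_1$ norm $O(1)$. For a large constant $R$, let $\mathcal F_s$ be the convex hull of

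$$\pm R\,\big(\varphi(w_s)-\Lambda_s(\varphi)\big)\,\tilde\varphi(w_t),\qquad\varphi,\tilde\varphi\in\mathcal E,\quad t\ne s.$$

Every $F\in\mathcal F_s$ has $\|F\|_*\lesssim1$ and $|\int F\,d\lambda_s|\lesssim\varepsilon$. Since $\int\Psi_s\,d\lambda_s=0$ and the width is bounded, some member of $\mathcal F_s$ is uniformly within $O(\varepsilon)$ of $F_s^*$.

Run the Frank–Wolfe method [6] on $J$. At step $k\geq0$, move from $F$ a fraction $\gamma_k=2/(k+2)$ toward the generator $G$ of $\mathcal F_s$ that maximizes $Q(Ge^{-F})$. The function $J$ is convex, with bounded second derivative along segments of $\mathcal F_s$. By (11), its optimality gaps satisfy

$$\delta_{k+1}\le(1-\gamma_k)\delta_k+C\gamma_k\varepsilon+C\gamma_k^2.$$

Hence $\delta_k\lesssim\varepsilon+1/k$. After $\lceil1/\varepsilon\rceil$ steps, (7) shows that the iterate $\hat F_s$ satisfies

$$\mathbb E(\hat F_s-F_s^*)^2\lesssim\varepsilon.\tag{12}$$

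**(b) Normalized statistics.** For each $G=\varphi(w_t)$, with $\varphi\in\mathcal E$ and $t\ne s$, let

$$\psi_G(v)=Q\big(\hat F_s(v,\cdot)\,G\big),\qquad\alpha_G=\mathbb E[H_sG].$$

Then $\|\psi_G\|_*\lesssim1$ and $|\int\psi_G\,d\lambda_s|\lesssim\varepsilon$. By (11), (12), Jensen's inequality and the lower bound on conditional densities,

$$\|\psi_G-\alpha_G\Psi_s\|_{L^2(\lambda_s)}\lesssim\sqrt\varepsilon.$$

In particular, $\Lambda_s(\psi_G^2)=\alpha_G^2+O(\sqrt\varepsilon)$.

The field $H_s$ is within $O(\varepsilon)$ of a combination of the functions $G$ with bounded $\ell_1$ norm. Since $\mathbb EH_s^2\ge1/M$, some $|\alpha_G|$ is at least a positive constant. Choose $G$ to maximize $\Lambda_s(\psi_G^2)$, and put $b_s=\psi_G/\Lambda_s(\psi_G^2)^{1/2}$. After changing the sign of $B_s$ if necessary, we have $\|b_s\|_*\lesssim1$ and

$$\int(b_s-\Psi_s)^2d\lambda_s\lesssim\varepsilon,\qquad\int b_s\,d\lambda_s=O(\varepsilon),\qquad\int b_s^2\,d\lambda_s=1+O(\varepsilon).\tag{13}$$

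Expanding the first integral gives $\int b_s\Psi_s\,d\lambda_s=1+O(\varepsilon)$. These sign changes are the $\sigma_s$ of the theorem.

**(c) One equation per pair.** Let $\Lambda_t\hat F_s$ denote $\Lambda_t$ applied in the variable $w_t$. For $|\vartheta|\le M$ define

$$F_\vartheta=\Lambda_t\hat F_s+\Lambda_s\hat F_t+\vartheta b_sb_t,\qquad U(\vartheta)=\mathbb E[b_sb_te^{-F_\vartheta}].$$

We have $\|F_\vartheta\|_*\lesssim1$. The density of $(X_s,X_t)$ is bounded above and below, so (13) gives

$$-U'(\vartheta)=\mathbb E[b_s^2b_t^2e^{-F_\vartheta}]\asymp1.$$

The true exponent has the decomposition

$$F_{\{s,t\}}^*=\int F_s^*\,d\lambda_t+\int F_t^*\,d\lambda_s+\theta_{st}\Psi_s\Psi_t.$$

Let $D=F_{\{s,t\}}^*-F_{\theta_{st}}$. By (11)–(13), Jensen's inequality and the lower bound on conditional densities of pairs, $\mathbb E\iint D^2\,d\lambda_s\,d\lambda_t\lesssim\varepsilon$. Identity (6) now gives

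$$U(\theta_{st})=\mathbb E\Big[Z_{\{s,t\}}^{-1}\iint b_sb_t(1+D)\,d\lambda_s\,d\lambda_t\Big]+O(\varepsilon).$$

Each term of $1+D$ that omits $w_s$ or $w_t$ contributes $O(\varepsilon)$, by (13). The only other term is $\theta_{st}(\Psi_s\Psi_t-b_sb_t)$. Its contribution to the double integral is

$$\theta_{st}\Big(\int b_s\Psi_s\,d\lambda_s\int b_t\Psi_t\,d\lambda_t-\int b_s^2\,d\lambda_s\int b_t^2\,d\lambda_t\Big)=O(\varepsilon).$$

Thus $|U(\theta_{st})|\lesssim\varepsilon$. Let $\hat\theta_{st}$ minimize $|Q(b_sb_te^{-F_\vartheta})|$ over an $\varepsilon$-grid of $[-M,M]$. By (11) and $-U'\asymp1$, we conclude that $|\hat\theta_{st}-\theta_{st}|\lesssim\varepsilon$ for all pairs.

**(d) Running time.** We halt if the normalizer in (b) falls below its guaranteed constant lower bound. The algorithm makes polynomially many evaluations of $Q$ and $\Lambda_s$. The only infinite sums have the form $Q(Ge^{-F})$, where $G$ and $F$ are trigonometric polynomials of polynomial size and bounded norm.

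We evaluate these by sampling the exponential series. Let $A_G$ and $A_F$ be the sums of the moduli of the coefficients. Draw $k\sim\mathrm{Poisson}(A_F)$. Draw one term of $G$ and $k$ terms of $-F$, independently and proportionally to their moduli. Let $\omega$ be the sum of their frequencies. Return the real part of $A_Ge^{A_F}Q_\omega$ times the product of their phases.

This variable is bounded by a constant and has mean $Q(Ge^{-F})$. By Hoeffding's inequality, averaging $C\varepsilon^{-2}\log(p/\varepsilon)$ fresh draws per evaluation makes all evaluations accurate to $\varepsilon$, with probability at least $1-p^{-4}$. This extra error changes only the constants in (a) and (c). The total failure probability is at most $5p^{-4}\le p^{-2}$. $\square$

## C Proof of Corollary 4

For the upper bound, keep the pairs with $|\hat\theta_{st}|>\varepsilon/2$ in Theorem 3. This succeeds with probability at least $1-p^{-2}\geq0.96$. The lower bound follows from Theorem 2, since $e^{-\sqrt5/36}<0.95$.

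Now suppose the $B_s$ are revealed. Parts (d) and (e) of Appendix A use only $B_s=b$, so they still give the lower bound $c\varepsilon^{-2}\log p$. For the upper bound, take $\mu_s=B_s/M$. Then $W$ is observed and $\lambda_s$ is known. Let $Q_\omega$ be the empirical Fourier moment. Hoeffding's inequality and the union bound of Lemma 3(d) give (11) once $n\ge\varepsilon^{-2}\log p$, and Section B.4 applies unchanged.

The ratio of the two complexities has order $1+\varepsilon^{1-1/(4\beta)}/\sqrt{\log p}$. This is bounded uniformly exactly when $\beta\ge1/4$. $\square$
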